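# THE VALUE OF A KNOWN CAUSAL GRAPH IS A ROOT: EXACT EXPONENTS UNDER HIDDEN CONFOUNDING AND COUPLED STAGES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how much a known causal graph can reduce the cost of identifying the best intervention at fixed confidence. The graph is arbitrary and may contain hidden confounders. Arms may set several variables, and each pull reveals all observed variables. On noisy instances with gap $\Delta$, the characteristic time of a graph-blind learner is of order $\Delta^{-2}$. That of a graph-aware learner is at least of order $\Delta^{-2/d}$, for an explicit integer $d$. Every graph has instances that attain this order, provided there are two arms or the alphabets are large enough. Without confounders, $d$ is the length of a shortest directed path to the reward. With confounders, it is the least number of confounded components in a subgraph that links the interventions to the reward. The saving is therefore bounded exactly when $d=1$. The same law holds in coupled causal Markov decision processes with a terminal reward, where $d$ is at least the horizon.

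## 1 INTRODUCTION

A causal diagram has a directed edge wherever one variable may act on another, and a bidirected edge wherever two variables may share a hidden cause. Its information lies in the edges that are missing. In a causal bandit (Lattimore et al., 2016), a learner repeatedly intervenes, observes the variables, and finally names the intervention with the largest mean reward. A graph-aware learner may rely on the missing edges. A graph-blind learner must be right whatever the diagram is. At error probability $\delta$, each needs about $T\log(1/\delta)$ samples, where $T$ is its characteristic time.

Our running example is a sales funnel $X\to M_1\to M_2\to M_3\to Y$. Every variable is $\pm1$ and copies its predecessor with probability $0.6$. The two arms set $X$, so their mean rewards are $\pm0.2^4$. Let $\mathrm{kl}$ denote binary relative entropy. The graph-aware learner only has to find the sign of each link, and its time is $1/\mathrm{kl}(0.6,0.5)\approx50$. The blind learner cannot exclude a faint direct effect of $X$ on $Y$, and its time is $1/\mathrm{kl}(0.5008,0.5)\approx781{,}000$. With $j$ links the first number is unchanged and the second is about $2\cdot25^j$.

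It is well known that a chain of weak links is easier to test link by link (Kenny & Judd, 2014). We ask whether any instance can gain more than the chain does, what replaces the length of the chain in a general diagram, and how much of the gain survives hidden confounding.

Anonymous (2026) proposed to measure the value of a graph by comparing the two characteristic times. In that work only the reward is observed, there are no confounders, and the ratio is linear in the number of arms that cannot affect the reward. Confounders and coupled stages are left open. We treat both, under the usual causal-bandit feedback in which the other variables are also seen.

We make three contributions.

(i) We define the depth $d$ of a diagram and an arm set (Section 2), and prove that the graph-aware time can be as small as the $d$-th root of the blind time and no smaller (Theorem 1, Section 3). Table 1 gives examples. Its last row shows that a variable lying on no path from the action to the reward can remove the root entirely.

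(ii) We prove the same law for coupled causal Markov decision processes (MDPs) with unknown transitions (Theorem 2, Section 4).

(iii) We show that the law also governs expected sample counts at a fixed confidence level, up to an iterated logarithm (Theorem 3, Section 5).

**Table 1:** Depth for the two arms $\mathrm{do}(X=\pm1)$.

| Diagram | $d$ | Smallest order of the graph-aware time |
|---|---|---|
| chain with $j$ edges | $j$ | $\Delta^{-2/j}$ |
| $X\to M\to Y$ and $X\leftrightarrow Y$ | 2 | $\Delta^{-1}$ |
| $X\to M\to Y$ and $M\leftrightarrow Y$ | 1 | $\Delta^{-2}$ |
| $X\to M\to Y$ and $M\leftrightarrow Z\leftrightarrow Y$ | 2 | $\Delta^{-1}$ |
| the previous diagram with $Z\to Y$ added | 1 | $\Delta^{-2}$ |

## 2 PROBLEM FORMULATION

This section defines the models and the two learners, reduces characteristic times to distances (Lemma 1), and introduces the depth. We begin with the models.

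**Definition 1 (Diagram and models).** A diagram $G$ is a directed acyclic graph on a finite set $V$, together with a set of bidirected edges. Each $v\in V$ has a finite alphabet $\mathcal X_v$ with at least two values, and $\mathcal X:=\prod_v\mathcal X_v$. The reward $Y\in V$ takes the values $\pm1$.

A *model* on $G$ has finitely many independent hidden variables. Each is attached to a set of variables that are pairwise joined by bidirected edges. Each $v$ has a kernel $p_v(x_v\mid x_{\mathrm{pa}(v)},U_v)$, where $U_v$ lists the hidden variables attached to $v$. For $W\subseteq V$, the law of $W$ when all other variables are set by intervention is
$$Q[W](x):=\mathbb E\prod_{v\in W}p_v(x_v\mid x_{\mathrm{pa}(v)},U_v).$$

The learner acts on the model through a finite list of interventions.

**Definition 2 (Arms and feedback).** An arm $a$ fixes the values of a possibly empty subset of $V\setminus\{Y\}$. Let $W_a$ be the set of variables it leaves alone. A pull returns a configuration $x$ that agrees with $a$, drawn from $P_a(x):=Q[W_a](x)$. The mean of $Y$ under $P_a$ is $\mu_a$. The arm set $A$ has $K\ge2$ elements. A value of a variable is *spare* if no arm assigns it.

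Fix $\eta\in(0,1/2]$. The following assumption concerns the true model only. It does not restrict the models that a learner has to rule out.

**Assumption 1 (Noisy instance).** Every kernel satisfies $p_v\ge\eta/|\mathcal X_v|$, and there is a unique best arm $a^*$.

Equivalently, each variable ignores its causes with probability $\eta$ and takes a uniform value. We call a model on $G$ that satisfies Assumption 1 an *instance*. Its gap is $\Delta:=\mu_{a^*}-\max_{b\ne a^*}\mu_b$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $G$, the alphabets, $A$ and $\eta$.

**Definition 3 (Learners and characteristic times).** Let $\mathcal M_{\rm G}$ be the class of models on $G$, and $\mathcal M_{\rm blind}$ the class of models on all diagrams over $V$. A learner chooses arms adaptively, stops at a time $\tau$ and recommends an arm. It is *$\delta$-correct* on a class $\mathcal M$ if two conditions hold in every model of $\mathcal M$. It stops with a suboptimal arm with probability at most $\delta$, and it stops almost surely if the best arm is unique.

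For an instance $\nu$, let $\mathrm{Alt}_{\mathcal M}(\nu)$ be the set of models in $\mathcal M$ in which $a^*$ is suboptimal. Define
$$T_{\mathcal M}(\nu)^{-1}:=\sup_w\ \inf_{\lambda\in\mathrm{Alt}_{\mathcal M}(\nu)}\ \sum_{a\in A}w_a\,\mathrm{KL}(P_a^\nu,P_a^\lambda),$$
where $w$ ranges over probability vectors on $A$. The two classes give $T_{\rm G}$ and $T_{\rm blind}$.

Up to constants, a characteristic time is an inverse squared distance. Put
$$\mathrm{dist}(\nu,\lambda):=\max_{a\in A,\ x}|P^\nu_a(x)-P^\lambda_a(x)|,\qquad \rho_{\mathcal M}(\nu):=\min\Big\{1,\inf_{\lambda\in\mathrm{Alt}_{\mathcal M}(\nu)}\mathrm{dist}(\nu,\lambda)\Big\}.$$

**Lemma 1 (Time and distance).** *For every instance and every class, $1+T_{\mathcal M}\asymp\rho_{\mathcal M}^{-2}$ and $\rho_{\mathcal M}\gtrsim\Delta$.*

See Appendix A.1 for the proof. The last definition needs some graph vocabulary. A nonempty set is *connected* if the bidirected edges inside it connect it. The *districts* of a set $S$, also called its confounded components, are its maximal connected subsets. A *sink* of $S$ is a member with no child in $S$. The set $S$ is *rooted* if $Y$ is its only sink, so that every member has a directed path to $Y$ inside $S$. Two arms *differ at* a variable if only one of them sets it, or if they set it to different values.

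**Definition 4 (Depth).** A *witness* for arms $a\ne b$ is a rooted set $S$, contained in $W_a$ or in $W_b$, such that $a$ and $b$ differ at some variable of $S\cup\mathrm{pa}(S)$. Let
$$d_{ab}:=\min\{\text{number of districts of }S:\ S\text{ is a witness for }a,b\},$$
with $\min\emptyset=\infty$. An arm $a$ is a *contender* if $d_{ab}<\infty$ for all $b\ne a$. The *depth* is
$$d:=\max\{d_{ab}:\ a\text{ is a contender},\ b\ne a\}.$$

If $d_{ab}=\infty$, the two arms agree on the largest rooted subset of $W_a$ and on its parents, so $\mu_a=\mu_b$ in every model on $G$. Hence only a contender can be the unique best arm, and we assume that one exists.

Without bidirected edges, $d_{ab}$ is the length of a shortest directed path to $Y$ that starts where the arms differ and meets no other intervened variable. With bidirected edges an optimal witness need not be a path, because an extra variable can merge districts. In the last row of Table 1 the optimal witness is $\{M,Z,Y\}$.

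## 3 MAIN RESULTS FOR CAUSAL BANDITS

Characteristic times bound sample complexity through a standard change of measure, which applies to any model class.

**Fact 1 (Garivier & Kaufmann, 2016, Theorem 1).** *For $\delta\in(0,1/2)$, a learner that is $\delta$-correct on $\mathcal M$ has $\mathbb E_\nu[\tau]\ge T_{\mathcal M}(\nu)\,\mathrm{kl}(\delta,1-\delta)$ at every instance $\nu\in\mathcal M$.*

Our main theorem compares the two times on every diagram.

**Theorem 1 (Root law).** *Let $G$ be any diagram and $A$ any arm set with a contender. Let $d$ be the depth.*

*(i) Every instance has $1+T_{\rm blind}\asymp\Delta^{-2}$.*

*(ii) Every instance has $1+T_{\rm G}\gtrsim\Delta^{-2/j}$, where $j=d_{a^*b}\le d$ and $b$ is a second-best arm. Consequently*
$$T_{\rm blind}\lesssim(1+T_{\rm G})^d.$$

*(iii) Suppose that $K=2$, or that every variable other than $Y$ has at least $2(K-1)$ spare values. Then for all small $\varepsilon>0$ there is an instance $\nu_\varepsilon$ with*
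$$\Delta\asymp\varepsilon^d,\qquad T_{\rm G}\asymp\varepsilon^{-2},\qquad T_{\rm blind}\asymp T_{\rm G}^{\,d}.$$

*Proof sketch.* For (ii), we rewrite the noise of the variables in a witness so that it relays a signal to $Y$. Inside a district, hidden causes serve as one-time pads, and no intervention can detect the signal. Only one visible perturbation per district is needed. Perturbations of size $r$ then give the gap a term of order $r^j$, and $r\asymp\Delta^{1/j}$ suffices to reverse its sign.

For (iii), we must control all models that fit the data, whatever their hidden variables. We expand each mean reward as a sum over rooted sets, with one factor per district, in such a way that every factor is determined by observable laws. All terms with fewer than $d_{ab}$ factors cancel in $\mu_a-\mu_b$. Near the uniform model, an error $r$ in the observed laws therefore moves this difference by only $O(\varepsilon^{d_{ab}-1}r)$. Appendices A.2 to A.5 give the full proof.

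**Corollary 1 (Dichotomy).** *Under the hypothesis of (iii), the ratio $T_{\rm blind}/(1+T_{\rm G})$ is bounded over instances if and only if $d=1$.*

**Remark 1 (Which knowledge matters).** The proof of (i) covers two better-informed learners. One knows all ancestor relations and all bidirected edges, but not which effects are direct. The other knows all directed edges but cannot exclude any confounder. Both have times of order $\Delta^{-2}$. The root requires missing edges of both kinds.

**Remark 2 (Spare values).** Part (iii) needs some hypothesis. Take $X\to M\to Y$ with binary variables and the four single-variable arms, so that $d=2$. The mean of an arm on $X$ is an average of the means of the arms on $M$. The best arm therefore sets $M$, and (ii) always applies with $j=1$.

**Remark 3 (Computing the depth).** Whether $d_{ab}=1$ can be decided in polynomial time. Starting from $W_a$, alternately delete the variables with no directed path to $Y$ in the current set and those outside the district of $Y$. This leaves the largest connected rooted subset. It suffices to test this set and its counterpart for $b$.

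Computing $d$ is NP-hard. Given a set-cover problem, make a layer for each element $i$, with one variable $(i,Z)$ for each set $Z\ni i$. Place $X$ before the first layer and $Y$ after the last, and include all directed edges between consecutive layers. Join variables with the same $Z$ by bidirected edges. For two arms on $X$, the depth is one plus the size of a smallest cover.

## 4 EXTENSION TO COUPLED CAUSAL MDPS

We now let an action affect all later stages, through transitions that the learner does not know.

**Definition 5 (Coupled causal MDP).** The variables form a sequence $V_0,X_1,V_1,\dots,X_H,V_H$ of state blocks $V_h$ and actions $X_h$, with $Y\in V_H$. Actions have no incoming or bidirected edges. Directed edges into $V_h$ start in $V_{h-1}\cup\{X_h\}\cup V_h$, and each bidirected edge lies inside a block. Let $W:=\bigcup_hV_h$.

The arms are the deterministic policies $\pi$, where $\pi_h$ maps the value of $V_{h-1}$ to a value of $X_h$. A pull is one episode, with law
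$$P_\pi(x)=Q[W](x)\prod_h\mathbf 1\{x_{X_h}=\pi_h(x_{V_{h-1}})\}.$$
The blind class contains the models on all diagrams that respect the order of the sequence. The *stage depth* $d_h$ is the least number of districts of a rooted $S\subseteq W$ with $X_h\in\mathrm{pa}(S)$. We assume that every $d_h$ is finite.

Assumption 1, Definition 3 and Lemma 1 apply with policies as arms.

**Theorem 2 (Root law for coupled stages).** *Let $d:=\max_hd_h$. Then $d\ge H$, and every instance satisfies*
$$1+T_{\rm blind}\asymp\Delta^{-2}\lesssim(1+T_{\rm G})^d.$$
*If each state variable other than $Y$ has at least $2H$ values, then for all small $\varepsilon>0$ some instance has $T_{\rm G}\asymp\varepsilon^{-2}$ and $T_{\rm blind}\asymp\varepsilon^{-2d}$.*

The proof is given in Appendix A.6. A tabular MDP has one variable per block and $d=H$. For a terminal reward, knowing the Markov property is thus worth an $H$-th root in the best case, and never more.

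## 5 ALGORITHM AND GUARANTEES

Theorems 1 and 2 concern small gaps, whereas characteristic times are usually attained only as $\delta\to0$. A standard confidence-set learner shows that the order of these limits does not matter. It works for either class $\mathcal M$ and in either setting.

**Algorithm 1.** For $\ell=1,2,\dots$:

1. Pull each arm $\lceil4^\ell\beta_\ell\rceil$ times, where $\beta_\ell:=\log(4K|\mathcal X|\ell^2/\delta)$.
2. Collect the models of $\mathcal M$ within distance $2^{-\ell}$ of the empirical laws of this epoch.
3. If some arm is optimal in all of these models, stop and recommend it.

**Theorem 3 (Achievability at every confidence).** *For $\delta\in(0,1/2)$, Algorithm 1 is $\delta$-correct on $\mathcal M$. At every instance,*
$$\mathbb E[\tau]\lesssim(1+T_{\mathcal M})\big(\log(1/\delta)+\log\log(3+T_{\mathcal M})\big).$$

Appendix A.7 contains the proof. With Fact 1 we obtain a separation in actual sample counts.

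**Corollary 2 (Sample complexity).** *Let $\delta\le1/4$. On the extremal instances of Theorems 1 and 2, the graph-aware Algorithm 1 has*
$$\mathbb E[\tau]\lesssim\Delta^{-2/d}\big(\log(1/\delta)+\log\log(1/\Delta)\big).$$
*Every $\delta$-correct blind learner has $\mathbb E[\tau]\gtrsim\Delta^{-2}\log(1/\delta)$ on the same instances.*

## 6 RELATED WORK

**Causal bandits and MDPs.** A known graph lets a learner discard arms (Lee & Bareinboim, 2018; Anonymous, 2026) and share samples between arms (Lattimore et al., 2016). The gap-dependent bounds of Sen et al. (2017) and Xiong & Chen (2023) keep the inverse-square dependence on the gaps. Al Marjani & Proutiere (2021) and Kone & Jamieson (2026) study instance-dependent policy identification in tabular MDPs.

The closest results concern the three-variable chain. Shahverdikondori et al. (2025) show that observing the mediator can give an unbounded gain when its law under each action is known. Abouei et al. (2026) drop that knowledge, attain the characteristic time, and note that the gap factorises for a binary mediator. To our knowledge, no earlier work determines the exponent of the gain for general diagrams, with or without confounders.

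**Mediation.** Kenny & Judd (2014) observe that the links of a mediated effect can be tested with more power than the total effect. Chen et al. (2007) show that a confounder between mediator and outcome can reverse the apparent sign of the effect. These observations correspond to the first and third rows of Table 1.

**Techniques.** The factorisation over districts is due to Tian & Pearl (2002). Our relay adapts the parity construction of Shpitser & Pearl (2006). Evans (2021) uses such parities to make non-adjacent variables perfectly dependent, which is close to our case of one district. Our expansion is a centred version of the parametrisation of Evans & Richardson (2019), and Evans (2018) studies these models to first order at the uniform law. We add an invisible embedding of the relay in an arbitrary noisy model, and the exact order at which the difference of two interventional means can vanish.

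## 7 CONCLUSION

Knowledge of a causal diagram can reduce the cost of identification to its $d$-th root and no further. The exponent counts confounded components between the interventions and the reward. In a coupled MDP with a terminal reward it is at least the horizon.

The results assume finite alphabets, noisy mechanisms and observation of all non-hidden variables. The constants may be exponential in the size of the diagram, and we do not claim that Algorithm 1 is computationally efficient. We leave open the exact exponent for many arms over small alphabets, and the exponent without noise.

## A PROOFS

### A.1 Proof of Lemma 1

In any alternative $\lambda$, some mean differs from its value in $\nu$ by at least $\Delta/2$. No mean differs by more than $|\mathcal X|\,\mathrm{dist}(\nu,\lambda)$. Hence $\rho\ge\Delta/(2|\mathcal X|)$. This step does not use the noise.

Pinsker's inequality with uniform $w$ gives $T\le K/(2\rho^2)$. Since $\rho\le1$, we get $1+T\lesssim\rho^{-2}$.

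Under $\nu$, every configuration that agrees with an arm has probability at least $p:=\eta^{|V|}/|\mathcal X|$. If $\mathrm{dist}(\nu,\lambda)=r<p/2$, bounding relative entropy by the chi-square divergence gives $\mathrm{KL}(P^\nu_a,P^\lambda_a)\le2|\mathcal X|r^2/p$ for every $a$. So $T\ge p/(2|\mathcal X|\rho^2)$ when $\rho<p/2$. Otherwise $\rho^{-2}\lesssim1$. ∎

### A.2 Relays

A *relay* on a rooted set $S$ consists of the following choices.

- Each $v\in S\setminus\{Y\}$ has a chosen child $\mathrm{next}(v)\in S$.
- Each $v\in S$ has a function $\chi_v$ on $\mathcal X_v$. It equals $+1$ and $-1$ at two *marked* values and $0$ elsewhere. We take $\chi_Y(y)=y$.
- An *input* $\psi$ takes values in $[-1,1]$. It is either a constant or a function of one variable $X\in\mathrm{pa}(S)\setminus S$. It is attached to $Y$ in the first case and to one child of $X$ in $S$ in the second.
- Each bidirected edge inside $S$ carries a *key*, which is a new independent hidden variable, uniform on $\pm1$.
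- Each district $C$ of $S$ has a *gain* $t_C\in[-1,1]$. We put $t_v=t_C$ for one member of $C$ and $t_v=1$ for the others.

Let $\kappa_v$ be the product of the keys on the edges at $v$. Let $\phi_v(x)$ be the product of $\chi_w(x_w)$ over all $w$ with $\mathrm{next}(w)=v$, multiplied by $\psi$ if the input is attached to $v$. Define
$$g_v:=t_v\,\kappa_v\,\phi_v(x)\,\chi_v(x_v).$$
These functions have three properties.

**(R1)** We have $|g_v|\le1$ and $\sum_{x_v}g_v=0$. The function $g_v$ depends only on $x_v$, the parents of $v$ and the keys at $v$.

**(R2)** Let $R\subseteq S$. The average of $\prod_{v\in R}g_v$ over the keys is zero unless $R$ is a union of districts of $S$. In that case it equals $\prod_{C\subseteq R}t_C\prod_{v\in R}\phi_v\chi_v$. Indeed, $\prod_{v\in R}\kappa_v$ is the product of the keys with exactly one end in $R$.

**(R3)** We have $y\prod_{v\in S}\phi_v\chi_v=\psi\prod_{v\in S}\chi_v^2$. Indeed, each $\chi_w$ with $w\ne Y$ occurs in exactly one $\phi_v$.

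**Lemma 2 (Embedding a relay).** *Let $\nu$ be a model on $G$ with $p_v\ge\eta/|\mathcal X_v|$ for all $v$. Define $\nu^t$ by replacing $p_v$ with $p_v+\eta g_v/|\mathcal X_v|$ for each $v\in S$.*

*(a) The model $\nu^t$ lies in $\mathcal M_{\rm G}$, and $\mathrm{dist}(\nu,\nu^t)\lesssim\max_C|t_C|$.*

*(b) For each arm $e$, the mean $\mu_e(\nu^t)$ is affine in each gain. The coefficient of $\prod_Ct_C$ is $0$ if $S\not\subseteq W_e$, and $\gamma\bar\psi_e$ otherwise.*

*Here $\gamma:=\prod_{v\in S}2\eta/|\mathcal X_v|$. The number $\bar\psi_e$ is the mean of $\psi$ in $\nu$ when $e$ is applied and, in addition, the variables of $S$ are set to independent uniform marked values.*

*Proof.* By (R1) the new kernels define a model on $G$. Expand the product in Definition 1. The keys are independent of the old hidden variables, so (R2) gives
$$Q^t[W]=\sum_R\ \prod_{C\subseteq R}t_C\ \prod_{v\in R}\frac{\eta\,\phi_v\chi_v}{|\mathcal X_v|}\ \cdot\ Q[W\setminus R],\tag{1}$$
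where $R$ ranges over the unions of districts of $S$ that lie in $W$. The term $R=\emptyset$ is $Q[W]$, and every other term contains a gain. This proves (a) and shows that the means are affine in each gain.

The product of all gains arises only from $R=S$. Multiply that term by $y$, apply (R3) and sum over $x$. For fixed $x_S$, the factor $Q[W_e\setminus S]$ is the law of the remaining variables when $S$ is also set. The sum is therefore $\gamma\bar\psi_e$. ∎

### A.3 Proof of Theorem 1(i) and (ii)

*Hypotheses.* The model $\nu$ is an instance, $b$ is a second-best arm, and $S$ is a witness for $a^*,b$ with $j=d_{a^*b}$ districts.

*Choice of input.* Place a relay on $S$ and put $f(t):=\mu_{a^*}(\nu^t)-\mu_b(\nu^t)$. Then $f(0)=\Delta$. Let $\alpha$ be the coefficient of $\prod_Ct_C$ in $f$. There are two cases.

- One of the two arms sets a variable of $S$. Then the other does not. Take $\psi=1$. Lemma 2 gives $|\alpha|=\gamma$.
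- Neither arm sets a variable of $S$. Then they differ at some $X\in\mathrm{pa}(S)\setminus S$, and one of them sets $X$ to a value $z$. Take $\psi=\mathbf 1\{x_X=z\}$. That arm has $\bar\psi=1$. The other arm sets $X$ to a different value or leaves it to its noisy kernel, so it has $\bar\psi\le1-\eta/2$.

In both cases $|\alpha|\ge\gamma\eta/2$.

*Reversing the sign.* Let $\sigma$ be uniform on $\{\pm1\}^j$ and let $0<r\le1$. Because $f$ is affine in each gain,
$$\mathbb E f(r\sigma)=f(0),\qquad\mathbb E\Big[f(r\sigma)\prod_C\sigma_C\Big]=\alpha r^j.\tag{2}$$
If $f(r\sigma)\ge0$ for every $\sigma$, then (2) forces $|\alpha|r^j\le f(0)$.

Take $r:=(2\Delta/|\alpha|)^{1/j}$. If $r\le1$, some $\nu^{r\sigma}$ is therefore an alternative, and Lemma 2(a) gives $\rho_{\rm G}\lesssim\Delta^{1/j}$. If $r>1$, the same bound holds because $\rho_{\rm G}\le1$. Lemma 1 now gives $1+T_{\rm G}\gtrsim\Delta^{-2/j}$.

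*The blind learner.* Let $X\in S\cup\mathrm{pa}(S)$ be a variable at which $a^*$ and $b$ differ. It is an ancestor of $Y$, so adding the edge $X\to Y$ creates no cycle and changes no ancestor relation. The model $\nu$ is also an instance on the enlarged diagram, where $\{Y\}$ is a witness with one district. The argument above gives $\rho_{\rm blind}\lesssim\Delta$, and Lemma 1 gives (i).

One may instead add all bidirected edges, which turns $S$ into a single district. The two enlargements prove Remark 1. Finally, $T_{\rm blind}\lesssim\Delta^{-2}\lesssim(1+T_{\rm G})^j\le(1+T_{\rm G})^d$. ∎

### A.4 An expansion over districts

*Hypotheses.* The model is any member of $\mathcal M_{\rm G}$. No noise is assumed.

Put $L_W:=Q[W]\prod_{v\in W}|\mathcal X_v|$. This function depends only on the variables in $W\cup\mathrm{pa}(W)$. Let $E_v$ denote uniform averaging over $x_v$. Definition 1 gives two identities.

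**(E1)** If $v$ is a sink of $W$, then $E_vL_W=L_{W\setminus\{v\}}$.

**(E2)** If $W$ and $W'$ are disjoint and no bidirected edge joins them, then $L_{W\cup W'}=L_WL_{W'}$.

For a connected set $C$ with sink set $\Sigma$, define
$$h_C:=\Big(\prod_{v\in\Sigma}(1-E_v)\Big)L_C=\sum_{J\subseteq\Sigma}(-1)^{|J|}L_{C\setminus J}.\tag{3}$$
Then $h_C$ depends only on $C\cup\mathrm{pa}(C)$, and $E_vh_C=0$ for every sink $v$ of $C$.

Call $S\subseteq W$ *closed in $W$* if it contains every connected subset of $W$ whose sinks all lie in $S$.

**Lemma 3 (Expansion).** *For every $W\subseteq V$,*
$$L_W=\sum_{S\text{ closed in }W}\ \ \prod_{C\text{ district of }S}h_C.\tag{4}$$
*Fix the values of the variables outside $W$, and view functions of $x_W$ as vectors. Near the constant vector $1$, each $h_C$ in (4) is a smooth function of $L_W$. This function is the same for all models and vanishes at $L_W=1$.*

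*Proof.* We use induction on $|W|$. For $W=\emptyset$ both sides of (4) equal $1$.

*Case 1: $W$ has several districts.* Every connected subset of $W$ lies in one district. So $S$ is closed in $W$ exactly when $S\cap D$ is closed in $D$ for every district $D$. Multiplying the expansions of the $L_D$ and using (E2) gives (4).

For the second claim, fix a topological order. Write $W_{\le v}$ and $W_{<v}$ for the initial segments of $W$, and likewise for $D$. By (E1), the functions $L_{W_{\le v}}$ and $L_{W_{<v}}$ are averages of $L_W$. For $v\in D$, (E2) shows that their ratio is $L_{D_{\le v}}/L_{D_{<v}}$. Hence
$$L_D=\prod_{v\in D}L_{W_{\le v}}/L_{W_{<v}}.$$
This expresses $L_D$ as a smooth function of $L_W$ near $1$, with value $1$ at $1$. Now apply the induction hypothesis to $D$.

*Case 2: $W$ is connected.* Let $\Sigma$ be its set of sinks. By (3),
$$L_W=h_W+\sum_{\emptyset\ne J\subseteq\Sigma}(-1)^{|J|+1}L_{W\setminus J}.\tag{5}$$
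A set $S\subseteq W\setminus J$ is closed in $W\setminus J$ if and only if it is closed in $W$. The reason is that a subset of $W$ containing some $v\in J$ has the sink $v\notin S$. Also, the only closed set that contains $\Sigma$ is $W$ itself.

Insert the expansions of the $L_{W\setminus J}$ into (5). Each closed $S\ne W$ receives the coefficient
$$\sum_{\emptyset\ne J\subseteq\Sigma\setminus S}(-1)^{|J|+1}=1,$$
and $h_W$ is the term for $S=W$. This proves (4).

For the second claim, $h_W$ is linear in $L_W$ and vanishes at $1$. Every other closed set is closed in $W\setminus\{v\}$ for some $v\in\Sigma$, so (E1) and the induction hypothesis apply to it. ∎

The *uniform model* is the one in which every kernel is uniform. The next lemma describes its neighbourhood.

**Lemma 4 (Order of vanishing).** *Let $j:=d_{ab}<\infty$ and $f:=\mu_a-\mu_b$. In this lemma, measure distances using only the arms $a$ and $b$. For all small $\varepsilon$, any $\nu,\lambda\in\mathcal M_{\rm G}$ within distance $\varepsilon$ of the uniform model satisfy*
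$$|f(\nu)|\lesssim\varepsilon^j,\qquad|f(\nu)-f(\lambda)|\lesssim\varepsilon^{j-1}\,\mathrm{dist}(\nu,\lambda).$$

*Proof.* Let $\langle\cdot\rangle_a$ denote the uniform average over $x_{W_a}$, with the other variables fixed by $a$. Then $\mu_a=\langle yL_{W_a}\rangle_a$. Insert (4).

The term $S=\emptyset$ vanishes because $\langle y\rangle_a=0$. Suppose that $S$ has a sink $v\ne Y$, and let $C$ be its district. Then $E_vh_C=0$ and no other factor depends on $x_v$, so this term also vanishes. Therefore
$$\mu_a=\sum_{\substack{S\text{ rooted}\\ S\text{ closed in }W_a}}\Big\langle y\prod_{C\text{ district of }S}h_C\Big\rangle_a,\tag{6}$$
and the same formula holds for $b$.

We claim that the terms with fewer than $j$ districts are the same for both arms. Let $S$ index such a term for $a$. It is not a witness, so the arms agree on $S\cup\mathrm{pa}(S)$. Hence $S\subseteq W_b$, and its average is the same under both arms.

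It remains to show that $S$ is closed in $W_b$. Let $C\subseteq W_b$ be connected, with all its sinks in $S$. Then $S\cup C$ is a rooted subset of $W_b$. It has no more districts than $S$, because $C$ is connected and meets $S$. So $S\cup C$ is not a witness either, and thus $C\subseteq W_a$. Since $S$ is closed in $W_a$, we get $C\subseteq S$. Exchanging $a$ and $b$ completes the proof of the claim.

So $f$ is a signed sum of averages of products, each with at least $j$ factors $h_C$. By Lemma 3, each factor is a fixed smooth function of $P_a$ or of $P_b$ that vanishes at the uniform law. Each factor is therefore $O(\varepsilon)$, and changes by $O(\mathrm{dist}(\nu,\lambda))$ between the two models. Both bounds follow. ∎

### A.5 Proof of Theorem 1(iii)

*Reduction.* It suffices to find a contender $a$ with $\max_{b\ne a}d_{ab}=d$, and noisy models $\nu_\varepsilon$ within distance $O(\varepsilon)$ of the uniform model, such that
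$$\mu_a(\nu_\varepsilon)-\mu_b(\nu_\varepsilon)\gtrsim\varepsilon^{d_{ab}}\qquad\text{for every }b\ne a.\tag{7}$$
Indeed, $a$ is then the unique best arm, and the first bound of Lemma 4 gives $\Delta\asymp\varepsilon^d$. By the second bound, there is a constant $c>0$ such that all differences in (7) stay positive in every model on $G$ within distance $c\varepsilon$ of $\nu_\varepsilon$. So $\rho_{\rm G}\gtrsim\varepsilon$, and $T_{\rm G}\lesssim\varepsilon^{-2}$ by Lemma 1. Parts (i) and (ii) give the remaining estimates.

*Two arms.* Embed the relay of Appendix A.3 in the uniform model, with every gain equal to $\varepsilon$. The kernels are at least $(1-\eta)/|\mathcal X_v|\ge\eta/|\mathcal X_v|$. By Lemma 2, the model is within $O(\varepsilon)$ of uniform, and the difference of the two means is a polynomial in $\varepsilon$ of degree exactly $d$. By Lemma 4 it is $O(\varepsilon^d)$, so it is a nonzero multiple of $\varepsilon^d$. Take $a$ to be the better arm.

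*Many arms: construction.* Fix a contender $a$ that attains the depth. For each $b\ne a$, choose a witness $S_b$ with $d_{ab}$ districts. Place a relay on each $S_b$, with its own keys and with all gains equal to $\varepsilon$. We add the index $b$ to the objects of this relay. At each $v\ne Y$, let different relays mark disjoint pairs of spare values.

Choose the inputs as in Table 2. In its last two rows, $X\in\mathrm{pa}(S_b)\setminus S_b$ is a variable at which $a$ and $b$ differ.

**Table 2:** The input of relay $b$.

| Case | $\psi_b$ |
|---|---|
| $S_b\not\subseteq W_b$ | $1$ |
| $S_b\not\subseteq W_a$ | $-1$ |
| $S_b\subseteq W_a\cap W_b$, and $a$ sets $X$ to $z$ | $\mathbf 1\{x_X=z\}$ |
| $S_b\subseteq W_a\cap W_b$, and $a$ does not set $X$ | $\mathbf 1\{x_X\text{ is spare}\}$ |

For an arm $e$, put $s_b(e):=\mathbf 1\{S_b\subseteq W_e\}\langle\psi_b\rangle_e$. In the four rows, $s_b(a)$ equals $1$, $0$, $1$ and the fraction of values of $X$ that are spare. Each is the largest value that $s_b$ can take. The corresponding values of $s_b(b)$ are $0$, $-1$, at most $1/2$, and $0$. Hence
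$$s_b(a)\ge s_b(e)\ \text{ for all }e\in A,\qquad s_b(a)>s_b(b).\tag{8}$$

Define $\nu_\varepsilon$ by the kernels
$$p_v=\frac1{|\mathcal X_v|}\Big(1+\frac1{2K}\sum_{b:\,v\in S_b}g_{v,b}\Big).\tag{9}$$
By (R1) this is a model on $G$ with $p_v\ge1/(2|\mathcal X_v|)$.

*Many arms: the means.* Expand $L_{W_e}$ using (9). By (R2), the terms are indexed by disjoint sets $R_b\subseteq W_e$, where each $R_b$ is a union of districts of $S_b$. Every term except the constant $1$ contains a factor $\varepsilon$. So $\nu_\varepsilon$ is within $O(\varepsilon)$ of uniform.

Consider the contribution of one term to $\mu_e=\langle yL_{W_e}\rangle_e$. Let $v\in S_b\setminus\{Y\}$. The factor $\chi_{v,b}$ occurs in this term
$$\mathbf 1\{v\in R_b\}+\mathbf 1\{\mathrm{next}_b(v)\in R_b\}$$
times. If it occurs exactly once, the contribution is zero, for one of two reasons.

- If $e$ sets $v$, the factor is zero, because marked values are spare.
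- If $e$ does not set $v$, swap the two values marked by $\chi_{v,b}$. This changes the sign of that factor. All other factors are unchanged, since other relays mark other values and every input is constant on spare values.

In a nonzero contribution, therefore, $v\in R_b$ if and only if $\mathrm{next}_b(v)\in R_b$. Following $\mathrm{next}_b$ always leads to $Y$, so each $R_b$ is empty or equal to $S_b$. The sets $R_b$ are disjoint and every $S_b$ contains $Y$, so at most one is nonempty. At least one is nonempty because $\langle y\rangle_e=0$. By (R3),
$$\mu_e(\nu_\varepsilon)=\sum_{b\ne a}\gamma_b\,\varepsilon^{d_{ab}}s_b(e),\qquad\gamma_b:=\prod_{v\in S_b}\frac1{K|\mathcal X_v|}>0.$$
Together with (8), this proves (7). ∎

### A.6 Proof of Theorem 2

*Preliminaries.* A rooted set with parent $X_1$ meets each of $V_1,\dots,V_H$, and no district meets two blocks. So $d\ge d_1\ge H$.

Choose a set $S_h$ that attains $d_h$. Deleting its members in blocks before $V_h$ keeps it rooted and adds no district. So we may assume $S_h\subseteq V_{\ge h}:=V_h\cup\dots\cup V_H$.

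By (E2), $Q[W]=\prod_hQ[V_h]$. A model on $G$ is therefore an MDP with transition kernels $Q[V_h]$. Let $\Gamma_h(s,z)\ge0$ be the loss from taking action $z$ at stage $h$ in state $s$ and acting optimally afterwards. Telescoping the optimal value function gives
$$\mu_{\pi^*}-\mu_\pi=\sum_h\mathbb E_\pi\,\Gamma_h(V_{h-1},X_h).$$
In an instance, every state has probability $\gtrsim1$ under every policy. Hence $\Delta\asymp\min\Gamma_h(s,z)$, where the minimum is over $h$, $s$ and $z\ne\pi^*_h(s)$.

*Bounds for every instance.* Let $(h,s,z)$ attain this minimum. Let $\pi'$ equal $\pi^*$ except that $\pi'_h(s)=z$. Then $\mu_{\pi^*}-\mu_{\pi'}\lesssim\Delta$.

Embed a relay on $S_h$ with input $\mathbf 1\{x_{X_h}=z\}$. Multiplying (1) by the indicators of a policy shows that Lemma 2 holds for policies. Since $X_h$ precedes $S_h$, we have $\bar\psi_\pi=P_\pi(X_h=z)$. The coefficient of the product of all gains in $\mu_{\pi^*}-\mu_{\pi'}$ therefore has absolute value $\gamma P_{\pi^*}(V_{h-1}=s)\gtrsim1$.

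The argument based on (2) gives $\rho_{\rm G}\lesssim\Delta^{1/d_h}$. Adding the edge $X_h\to Y$ and using the set $\{Y\}$ gives $\rho_{\rm blind}\lesssim\Delta$. Lemma 1 yields the displayed bounds.

*Extremal instances.* Fix an action $z_h$ for each stage. Place a relay on each $S_h$, with input $\mathbf 1\{x_{X_h}=z_h\}$ and gains $\varepsilon$. Give the relays separate keys and, except at $Y$, disjoint marked pairs. Define $\nu_\varepsilon$ by (9) with $H$ in place of $K$.

Fix $h$, a state $s$ and an action $z\ne z_h$. Let $a$ be a hard intervention that fixes all blocks before $V_h$, with $V_{h-1}=s$, and sets $X_l=z_l$ for every $l$. Let $b$ equal $a$ except that $X_h=z$. Then $d_{ab}=d_h$, and both laws are within $O(\varepsilon)$ of uniform.

Apply the swapping argument of Appendix A.5 to the variables of $V_{\ge h}$. In each nonzero contribution to $\mu_a$ or $\mu_b$, exactly one relay $l$ is present, and $R_l=S_l\cap V_{\ge h}$. Only relay $h$ depends on $X_h$. Hence
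$$\mu_a(\nu_\varepsilon)-\mu_b(\nu_\varepsilon)=\gamma_h\varepsilon^{d_h}\tag{10}$$
for a constant $\gamma_h>0$. By backward induction, the policy that always plays $z_h$ at stage $h$ is the unique optimum, and $\Delta\asymp\varepsilon^d$.

In every model on $G$, the laws $P_a$ and $P_b$ are conditional laws of $V_{\ge h}$ under policies with constant actions, whenever the conditioning event has positive probability. Near $\nu_\varepsilon$ that event has probability $\gtrsim1$. So if $\lambda\in\mathcal M_{\rm G}$ and $\mathrm{dist}(\nu_\varepsilon,\lambda)\le c\varepsilon$, these two laws change by $O(c\varepsilon)$.

For a small constant $c$, Lemma 4 shows that all differences in (10) remain positive in $\lambda$. By backward induction, $\lambda$ has the same optimal policy. Thus $\rho_{\rm G}\gtrsim\varepsilon$ and $T_{\rm G}\lesssim\varepsilon^{-2}$. The bounds for every instance give the remaining estimates. ∎

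### A.7 Proof of Theorem 3

Let $D_\ell$ be the distance between the true laws and the empirical laws of epoch $\ell$. Hoeffding's inequality and a union bound give
$$\mathbb P(D_\ell>r)\le2K|\mathcal X|\exp(-2\cdot4^\ell\beta_\ell r^2).\tag{11}$$
For $r=2^{-\ell}$ this is at most $\delta/(2\ell^2)$. So with probability at least $1-\delta$, the true model is collected in every epoch. On that event any recommended arm is optimal.

Suppose the best arm is unique. Then $\rho:=\rho_{\mathcal M}>0$ by the first step of Appendix A.1, whether or not the model is noisy. Let $m$ be the least integer with $2^{-m}\le\rho/3$.

If $\ell\ge m$ and $D_\ell\le2^{-m}$, every collected model is within $2\rho/3$ of the truth. The arm $a^*$ is optimal in all of them, so the algorithm stops. By (11), the probability of continuing past epoch $\ell\ge m$ is at most $\exp(-4^{\ell-m})$. The algorithm therefore stops almost surely, and
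$$\mathbb E[\tau]\lesssim4^m\beta_m+\sum_{\ell\ge m}4^{\ell+1}\beta_{\ell+1}\exp(-4^{\ell-m})\lesssim4^m\beta_m.$$
At an instance, Lemma 1 gives $4^m\asymp1+T_{\mathcal M}$. Hence $\beta_m\lesssim\log(1/\delta)+\log\log(3+T_{\mathcal M})$, which proves the bound. ∎
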